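\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{mathrsfs}
\usepackage{fullpage}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thrm]{Remark}
\numberwithin{equation}{section}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}

\title{Free Jacobi process associated with two arbitrary projections: global inverse of the flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
The spectral dynamics of the free Jacobi process are governed by a flow in the unit disc. For one projection, and up to an elementary change of variable, Demni computed the Taylor coefficients of the inverse of this flow and represented its derivative by a contour integral near the origin. We treat two projections of arbitrary ranks in arbitrary relative position. We prove that the flow extends analytically to the disc cut along at most two real segments, and that the extension takes each value of the open disc exactly once. This gives the inverse of the flow in the whole open disc as the integral, over a fixed contour, of an explicit function of the initial data. It also gives a universal bound, of optimal order $1/n$, for the Taylor coefficients. For one projection of rank in $(0,1)\setminus\{1/2\}$, we extend Demni's integral to all non-real points of the disc by changing its contour, we prove an inclusion left open by Demni and Hamdi, and we find the asymptotics of Demni's coefficients at every fixed positive time.
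\end{abstract}
\maketitle

\section{Background and motivation}
Let $(\mathscr{A},\tau)$ be a tracial $W^*$-probability space containing two orthogonal projections $P,Q$ and a free unitary Brownian motion $(Y_t)_{t\geq 0}$ which is $*$-free from $\{P,Q\}$. The free Jacobi process of \cite{Demni} is
\begin{equation*}
J_t := PY_tQY_t^*P, \quad t\geq 0.
\end{equation*}
Its spectral distribution is determined by the spectral distribution $\nu_t$ of the unitary operator
\begin{equation*}
U_t := RY_tSY_t^*, \qquad R:=2P-{\bf 1},\quad S:=2Q-{\bf 1}
\end{equation*}
(\cite{DHH}, \cite{Ham1}). In turn, the Herglotz transform $H_t$ of $\nu_t$ is obtained from $H_0$ by inverting a flow $\psi_t$, found in \cite{Dem-Hmi} for $P=Q$ and in \cite{Ham1} for any pair.

When $\tau(P)=\tau(Q)=1/2$, the flow is $\psi_t(\zeta)=\zeta e^{tH_0(\zeta)}$. It is analytic in the whole open unit disc $\D$ and takes each value of $\D$ exactly once, which accounts for the good understanding of this case (\cite{Biane}, \cite{Bel-Ber}, \cite{Zhong}, \cite{Izu-Ued}). For $P=Q$ and $\kappa:=\tau(R)\neq 0$, Demni \cite{Dem} studied the inverse of the flow in another variable, in which it is denoted by $\Phi_{\kappa,t}^{-1}$. He wrote its Taylor coefficients as nested alternating sums, and he represented $z\partial_z\Phi_{\kappa,t}^{-1}(z)$ by an integral over a small circle, valid for $z$ near $0$. He identified the zeros of a denominator in this integral as the obstruction to going further.

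Demni and Hamdi \cite{DH1} then observed that the flow solves a radial L\"owner equation, so that its inverse extends to a univalent map of $\D$. The same holds for any pair (\cite{Ham1}), with consequences for $\nu_t$ drawn in \cite{Ham3}. However, this argument gives no formula for the extension. The flow is computed in \cite{Ham1} on a real interval, and its domain is described in \cite{Ham2} through an integral involving the unknown measures $\nu_s$, $s\leq t$. The inversion carried out for equal ranks in \cite{DH2} is again local.

In this paper, we invert the flow globally, with no assumption on the pair $\{P,Q\}$. Theorem \ref{Ext} states that $\psi_t$ extends, by an explicit formula involving only $H_0$ and the two ranks, to the disc $\D_t$ cut along at most two real segments, and that it takes there each value of $\D$ exactly once. We deduce in Theorem \ref{Inv} that
\begin{equation*}
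\psi_t^{-1}(z) = -\frac{1}{2i\pi}\int_{\partial \D_t}\log\left(1-\frac{z}{\psi_t(\zeta)}\right)d\zeta \qquad \text{for all } z\in\D,
\end{equation*}
and that the $n$-th Taylor coefficient of $\psi_t^{-1}$ is at most $(1+2/\pi)/n$ in modulus. The order $1/n$ is optimal for a bound valid for all pairs and all times. The main step is to continue the characteristic curves after they have left the disc, and to show by a Sturm-type argument that those starting from non-real points never come back.

We then return to one projection, with $0<|\kappa|<1$. We show that the range of $\Phi_{\kappa,t}^{-1}$ decreases as $|\kappa|$ increases (Proposition \ref{Mono}), which proves an inclusion left open in \cite[Section 5]{DH1}. This allows us to locate the relevant zero of Demni's denominator, and to prove that his formula holds at every non-real $z\in\D$ once the circle is replaced by the boundary of a quadrant (Theorem \ref{Quad}). Finally, Theorem \ref{Asym} gives the asymptotics of his coefficients for every $t>0$. They oscillate with amplitude of order $n^{-3/2}$, except at one explicit time where the order is $n^{-5/4}$. In particular, the radius of convergence, which could not be read from the alternating sums (see the introduction of \cite{DH1}), equals one. This contrasts with the case $\kappa=0$, where the coefficients decay exponentially for $t>2$ (\cite{Gro-Mat}).

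The plan is the following. Section 2 collects the known facts about the flow that we need. Section 3 contains its extension and its inversion. Sections 4 and 5 deal with one projection, and are devoted to the integral representation and to the asymptotics respectively. We end with a few further developments.

\section{From two projections to the flow}
Let $\T$ be the unit circle, $\C^{\pm}$ the open upper and lower half-planes, and $\D^{\pm}:=\D\cap\C^{\pm}$. Set
\begin{equation*}
x(z):=\frac{(1+z)^2}{4z}, \qquad \sigma(z):=zx'(z)=\frac{z^2-1}{4z},
\end{equation*}
so that
\begin{equation}\label{xs}
\sigma^2=x(x-1), \qquad z=2x(z)-1+2\sigma(z), \qquad x(e^{i\theta})=\cos^2\frac{\theta}{2}, \qquad \sigma(e^{i\theta})=\frac{i}{2}\sin\theta.
\end{equation}
The map $x$ is a two-sheeted covering of $\C\setminus\{0,1\}$ by $\C\setminus\{0,\pm1\}$. It sends $\D^+$ conformally onto $\C^-$, and $x(z)\in[0,1]$ if and only if $z\in\T$. Define also
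\begin{equation*}
p:=\frac{|\tau(R)-\tau(S)|}{2}, \qquad q:=\frac{|\tau(R)+\tau(S)|}{2},
\end{equation*}
and, for $z\in\D$,
\begin{equation*}
H_t(z):=\int_{\T}\frac{w+z}{w-z}\,\nu_t(dw), \qquad E_t(z):=H_t(z)^2+\frac{p^2}{x(z)}-\frac{q^2}{x(z)-1}.
\end{equation*}
With this notation, the partial differential equation of \cite[Proposition 2.3]{Ham1} reads
\begin{equation}\label{PDE}
\partial_tH_t(z)=-\frac{z}{2}\,\partial_zE_t(z), \qquad t\geq0,\ z\in\D.
\end{equation}
The flow is the solution of the radial L\"owner equation
\begin{equation*}
\partial_t\psi_t(\zeta)=\psi_t(\zeta)H_t(\psi_t(\zeta)), \qquad \psi_0(\zeta)=\zeta\in\D.
\end{equation*}
It is defined up to a lifetime $T(\zeta)\in(0,\infty]$. Its modulus is non-decreasing in $t$, and tends to $1$ at $T(\zeta)$ if this time is finite. By \cite[Theorem 4.14]{Lawler}, $\psi_t$ is a conformal map from $\Omega_t:=\{\zeta\in\D: T(\zeta)>t\}$ onto $\D$, with $\psi_t(0)=0$ and $\psi_t'(0)=e^t$. We write $\psi_t^{-1}:\D\to\Omega_t$ for its inverse. Since $\partial_tE_t=-zH_t\partial_zE_t$ by \eqref{PDE}, we have
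\begin{equation}\label{Cons}
E_t(\psi_t(\zeta))=E_0(\zeta), \qquad \zeta\in\Omega_t.
\end{equation}

As $RU_tR=U_t^*$, the measure $\nu_t$ is invariant under complex conjugation. Hence $\psi_t^{-1}$ commutes with conjugation, is increasing on $(-1,1)$, and maps $\D^\pm$ into $\D^\pm$. The same symmetry gives
\begin{equation}\label{Cauchy}
\sigma(\zeta)H_0(\zeta)=-x(\zeta)(x(\zeta)-1)\int_{[0,1]}\frac{m(du)}{x(\zeta)-u},
\end{equation}
where $m$ is the image of $\nu_0$ under $x$. Finally, $RS$ equals $1$ on the ranges of $P\wedge Q$ and $P^\perp\wedge Q^\perp$, and $-1$ on those of $P\wedge Q^\perp$ and $P^\perp\wedge Q$. The inequality $\tau(P\wedge Q)\geq\tau(P)+\tau(Q)-1$ and its three analogues therefore yield
\begin{equation}\label{Atoms}
m\{0\}\geq p, \qquad m\{1\}\geq q.
\end{equation}

\section{Global inverse of the flow: arbitrary projections}
\subsection{Characteristic curves}
Dots denote derivatives in $t$. For $\zeta\in\D\setminus\{0\}$ and $t\in\R$, put $\lambda:=E_0(\zeta)$ and
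\begin{equation}\label{DefX}
X_t(\zeta):=x(\zeta)+\sigma(\zeta)H_0(\zeta)\frac{\sinh(t\sqrt{\lambda})}{\sqrt{\lambda}}+\left[\lambda(2x(\zeta)-1)+q^2-p^2\right]\frac{\cosh(t\sqrt{\lambda})-1}{2\lambda}.
\end{equation}
Both fractions are entire in $\lambda$, so $X_t$ is analytic in $\D\setminus\{0\}$. The next lemma is a form of the expression obtained for real $\zeta$ in \cite[Proposition 3.5]{Ham1}.

\begin{lem}\label{Char}
For all real $t$,
\begin{equation}\label{ODE}
2\ddot X=\lambda(2X-1)+q^2-p^2, \qquad \dot X^2=\lambda X(X-1)+q^2X-p^2(X-1).
\end{equation}
Moreover, $x(\psi_t(\zeta))=X_t(\zeta)$ for $0\leq t<T(\zeta)$.
\end{lem}
\begin{proof}
Formula \eqref{DefX} is the solution of the first equation with $X_0=x(\zeta)$ and $\dot X_0=\sigma(\zeta)H_0(\zeta)$. The second equation holds at $t=0$ by \eqref{xs}, and its two sides have the same derivative.

The function $t\mapsto x(\psi_t(\zeta))$ has derivative $(\sigma H_t)(\psi_t(\zeta))$, which is of class $C^1$ and does not vanish. By \eqref{xs} and \eqref{Cons}, this function solves the second equation in \eqref{ODE}. Differentiating, we see that it solves the first one, with the same initial data as $X$.
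\end{proof}

The following proposition is the key to the paper. The functions $A,B$ in its proof are the quantities classically used to locate complex zeros of solutions of second order linear equations (the Green transform, see \cite{Hille}).

\begin{prop}\label{Cross}
Let $\zeta\in\D^+$. Then $X_t(\zeta)\notin\{0,1\}$ for all $t\geq0$. There is at most one time $t\geq0$ for which $X_t(\zeta)\in(0,1)$, and at such a time $\Im\dot X_t(\zeta)>0$.
\end{prop}
\begin{proof}
We proceed in three steps. In the first one, we construct two monotone functions. Choose $p'\in\{p,-p\}$ and $q'\in\{q,-q\}$. Let $f,g$ be the solutions of $4\ddot y=\lambda y$ with $f(0)=g(0)=1$ for which
\begin{equation}\label{fg}
2X\dot f=(\dot X+p')f, \qquad 2(X-1)\dot g=(\dot X+q')g
\end{equation}
hold at $t=0$. Then \eqref{fg} holds for all $t$. Indeed, \eqref{ODE} gives
\begin{equation*}
\dot X^2-p^2=X\,[2\ddot X-\lambda X], \qquad \dot X^2-q^2=(X-1)\,[2\ddot X-\lambda(X-1)].
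\end{equation*}
By the first identity, $h:=2X\dot f-(\dot X+p')f$ satisfies $2X\dot h=(\dot X-p')h$. Since $h(0)=0$ and $X_0\neq0$, it vanishes near $t=0$, hence everywhere by analyticity. The second identity deals with $g$ in the same way. Note for later use that
\begin{equation}\label{Square}
X=X_0f^2 \ \text{ if } p=0, \qquad X-1=(X_0-1)g^2 \ \text{ if } q=0.
\end{equation}
Now set $A:=\Im(\dot f\,\overline{f})$ and $B:=\Im(\dot g\,\overline{g})$. Then
\begin{equation*}
4\dot A=|f|^2\,\Im\lambda, \qquad 4\dot B=|g|^2\,\Im\lambda.
\end{equation*}
Thus $A$ and $B$ are monotone in the same direction, and strictly so if $\lambda\notin\R$. By \eqref{Cauchy},
\begin{equation*}
2\dot f(0)=-1+\int\frac{(1-u)\,m(du)}{X_0-u}+\frac{p'}{X_0}, \qquad 2\dot g(0)=-1-\int\frac{u\,m(du)}{X_0-u}+\frac{q'}{X_0-1}.
\end{equation*}
The measures $(1-u)m+p'\delta_0$ and $um-q'\delta_1$ are non-negative by \eqref{Atoms}, and $\Im X_0<0$. Hence, whatever the choice of $p'$ and $q'$,
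\begin{equation}\label{Init}
A(0)\geq0\geq B(0).
\end{equation}
Finally, multiply the equations \eqref{fg} by $\overline f$ and $\overline g$. At any time when $X$ is real, we get
\begin{equation}\label{Real}
2XA=|f|^2\,\Im\dot X, \qquad 2(X-1)B=|g|^2\,\Im\dot X.
\end{equation}

In the second step, we show that there is no time $s>0$ at which both $X_s$ and $\dot X_s$ are real. Suppose that there is one. If $\lambda$ is real, then $\Im X$ solves $\ddot y=\lambda y$ with zero data at $s$, which contradicts $\Im X_0<0$. So $\lambda\notin\R$, and the second equation in \eqref{ODE} forces $X_s\in\{0,1\}$.

Assume $X_s=0$. Then $\dot X_s=\pm p$, and we choose $p':=\dot X_s$. We get $f(s)=0$, from \eqref{fg} if $p>0$ and from \eqref{Square} if $p=0$. Thus $A(s)=0$, while $B(s)=0$ by \eqref{Real}. Strict monotonicity gives $A(0)B(0)>0$, which contradicts \eqref{Init}. If $X_s=1$, then $\dot X_s=\pm q$, and the choice $q':=\dot X_s$ leads to $g(s)=0$ and to the same contradiction.

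By \eqref{ODE}, $\dot X$ is real whenever $X\in\{0,1\}$. So the second step proves the first assertion. It also proves that the zeros of $\Im X$ in $[0,\infty)$ are simple.

In the third step, we fix $p',q'$ and count these zeros. At any of them $f\neq0$, for otherwise \eqref{fg} would give $f=\dot f=0$. Likewise $g\neq0$. By \eqref{Real}, at such a zero we have $X\in(0,1)$ if and only if $AB<0$, and in that case $\Im\dot X$ has the sign of $A$. On the other hand, monotonicity and \eqref{Init} show that either $A\geq0$ on all of $[0,\infty)$ or $B\leq0$ on all of $[0,\infty)$. Therefore
\begin{equation*}
I:=\{t\geq0: A(t)B(t)<0\}=\{t\geq0: A(t)>0\}\cap\{t\geq0: B(t)<0\},
\end{equation*}
and this set is an interval. The times at which $X\in(0,1)$ are the zeros of $\Im X$ in $I$, and $\Im\dot X>0$ at each of them. Since the derivative takes opposite signs at two consecutive simple zeros, there is at most one such time.
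\end{proof}

\subsection{Extension and inversion}
Fix $t>0$. Let $\zeta_t^+$ be the smallest solution of $X_t(\zeta)=1$ in $(0,1)$, with $\zeta_t^+:=1$ if there is none. Let $\zeta_t^-$ be the largest solution of $X_t(\zeta)=0$ in $(-1,0)$, with $\zeta_t^-:=-1$ if there is none. Define the cut disc
\begin{equation*}
\D_t:=\D\setminus\big((-1,\zeta_t^-]\cup[\zeta_t^+,1)\big).
\end{equation*}

\begin{thrm}\label{Ext}
For any pair of projections and any $t>0$, the flow extends analytically from $\Omega_t$ to $\D_t$. The extension vanishes only at the origin and is given by
\begin{equation}\label{Flow}
\psi_t=2X_t-1+2\sqrt{X_t(X_t-1)},
\end{equation}
where the square root is the analytic branch on $\D_t\setminus\{0\}$ which is equivalent to $-X_t$ at the origin. Moreover,
\begin{equation}\label{Dom}
\Omega_t=\{\zeta\in\D_t:\ |\psi_t(\zeta)|<1\}.
\end{equation}
In particular, for each $z\in\D$, the equation $\psi_t(\zeta)=z$ has exactly one solution in $\D_t$.
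\end{thrm}
\begin{proof}
The set $\Omega_t\cap\R=\psi_t^{-1}((-1,1))$ is an open interval containing $0$. Let $r$ be its right endpoint. By Lemma \ref{Char}, $X_t>1$ on $(0,r)$, and $X_t(r)=1$ if $r<1$. Hence $r=\zeta_t^+$. Similarly the left endpoint is $\zeta_t^-$, so that
\begin{equation*}
\D_t=\Omega_t\cup\D^+\cup\D^-.
\end{equation*}

By Proposition \ref{Cross}, the map $(s,\zeta)\mapsto X_s(\zeta)$ sends the simply connected set $[0,\infty)\times\D^+$ into $\C\setminus\{0,1\}$. It therefore lifts through the covering $x$ to a map $\Psi_s(\zeta)\in\C\setminus\{0,\pm1\}$ with $\Psi_0(\zeta)=\zeta$. The lift is smooth in $s$ and analytic in $\zeta$. By Lemma \ref{Char} and uniqueness of lifts, $\Psi_s(\zeta)=\psi_s(\zeta)$ for $s<T(\zeta)$.

Suppose that $T:=T(\zeta)$ is finite. Then $\Psi_T(\zeta)=e^{i\theta}$ for some real $\theta$. By Proposition \ref{Cross}, $T$ is the only time at which $|\Psi_s(\zeta)|=1$, and \eqref{xs} gives
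\begin{equation*}
0\neq\Im\dot X_T(\zeta)=\Im\left[\sigma(\Psi_T)\frac{\dot\Psi_T}{\Psi_T}\right]=\frac{\sin\theta}{2}\,\partial_s\log|\Psi_s(\zeta)|\Big|_{s=T}.
\end{equation*}
Thus $\log|\Psi_s(\zeta)|$ changes sign at $T$ and remains positive afterwards. In all cases, $|\Psi_t(\zeta)|<1$ if and only if $t<T(\zeta)$.

Consequently $\Psi_t$ extends $\psi_t$ to $\Omega_t\cup\D^+$, conjugation extends it to $\D_t$, and \eqref{Dom} holds. Formula \eqref{Flow} follows from \eqref{xs}, the square root being $\sigma\circ\psi_t$.
\end{proof}

We next describe the boundary values of $1/\psi_t$. We have $|\psi_t(\zeta)|\geq|\zeta|$ on $\Omega_t$, hence on all of $\D_t$ by \eqref{Dom}. Fatou's theorem, applied to $\zeta/\psi_t(\zeta)$ in each half-disc, shows that $1/\psi_t$ has radial limits almost everywhere on $\T$. It also extends continuously to each side of the cuts, because it is a continuous root of $y^2-(4X_t-2)y+1=0$ and $X_t$ is continuous across the cuts. By \eqref{Dom}, the set $\{|\psi_t|\leq r\}$ is a compact subset of $\D_t$ for every $r<1$. Hence the boundary values satisfy
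\begin{equation}\label{Bd}
|1/\psi_t|\leq1 \quad\text{almost everywhere on } \partial\D_t.
\end{equation}
Here and below, $\partial\D_t$ is the positively oriented contour made of $\T$ and of both sides of each cut.

\begin{thrm}\label{Inv}
For any pair of projections, any $t>0$ and every $z\in\D$,
\begin{equation}\label{Global}
\psi_t^{-1}(z)=-\frac{1}{2i\pi}\int_{\partial\D_t}\log\left(1-\frac{z}{\psi_t(\zeta)}\right)d\zeta, \qquad \partial_z\psi_t^{-1}(z)=\frac{1}{2i\pi}\int_{\partial\D_t}\frac{d\zeta}{\psi_t(\zeta)-z},
\end{equation}
where the logarithm is the principal one and $\psi_t$ is given by \eqref{DefX} and \eqref{Flow}. The Taylor coefficients of $\psi_t^{-1}(z)=\sum_{n\geq1}d_n(t)z^n$ satisfy
\begin{equation}\label{Coef}
d_n(t)=\frac{1}{2i\pi n}\int_{\partial\D_t}\frac{d\zeta}{\psi_t(\zeta)^n}, \qquad |d_n(t)|\leq\frac{1}{n}\left(1+\frac{2}{\pi}\right).
\end{equation}
For each $n\geq2$, there are a pair of projections and a time $t>0$ such that $|d_n(t)|=2/(en)$.
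\end{thrm}
\begin{proof}
By the Lagrange inversion formula, $nd_n(t)$ is the residue of $1/\psi_t^n$ at the origin. By Theorem \ref{Ext}, this is its only pole in $\D_t$. Apply the residue theorem in $\D_t\cap\{|\zeta|<r\}$ and let $r\to1$. Since $|\psi_t(\zeta)|\geq|\zeta|$, dominated convergence gives the formula for $d_n(t)$. The bound follows from \eqref{Bd}, because $\partial\D_t$ has length at most $2\pi+4$. Again by \eqref{Bd}, for fixed $z\in\D$ the series $\sum_n(z/\psi_t)^n/n$ and its derivative in $z$ converge uniformly on the contour. This proves \eqref{Global}.

For the last assertion, let $R,S$ be the two generating reflections of the dihedral group of order $2(n-1)$, in its group algebra with the canonical trace. Then $p=q=0$ and $H_0(\zeta)=(1+\zeta^{n-1})/(1-\zeta^{n-1})$. By \eqref{Cons}, $\psi_t(\zeta)=\zeta e^{tH_0(\zeta)}$. So $nd_n(t)$ is the coefficient of $\zeta^{n-1}$ in $e^{-ntH_0(\zeta)}$, namely $-2nte^{-nt}$. Take $t=1/n$.
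\end{proof}

\begin{remark}
Expressing the root of a transcendental equation by a boundary integral is an old device (see for instance \cite{Bur-Sie}). It requires a known domain in which the equation makes sense and has no other root, and this is what Theorem \ref{Ext} supplies. When $p=q=0$, the cuts can be removed and that theorem reduces to a case of the global inversion theorem of \cite{Bel-Ber}.
\end{remark}

\section{One projection: an integral representation}
In this section and the next one, $P=Q$ and $t>0$ is fixed. The flow depends on $\kappa=\tau(R)$ only through $\epsilon:=\kappa^2$, so we take $\kappa\in[0,1)$. As in \cite{Dem}, let
\begin{equation*}
\alpha(v):=\frac{1-\sqrt{1-v}}{1+\sqrt{1-v}}, \qquad \xi_{2t}(a):=\frac{a-1}{a+1}e^{ta}, \qquad \Phi_{\kappa,t}(a):=\alpha\left(\frac{a^2}{a^2-\epsilon}\,\alpha^{-1}(\xi_{2t}(a))\right).
\end{equation*}
Here $\alpha$ maps $\C\setminus[1,\infty)$ conformally onto $\D$, its inverse is $\alpha^{-1}=1/x$, and $\Phi_{\kappa,t}$ is defined near $a=1$.

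\subsection{Range of the inverse}
We now have $p=0$, $q=\kappa$ and $H_0(\zeta)=(1+\zeta)/(1-\zeta)$. Thus $\lambda=E_0=\epsilon+(1-\epsilon)H_0^2$ maps $\D$ conformally onto $\C\setminus(-\infty,\epsilon]$. Moreover $X_0=(\lambda-\epsilon)/(\lambda-1)$ and $\dot X_0=-X_0$. By \eqref{Square}, $X_t=F_\epsilon\circ E_0$, where
\begin{equation*}
F_\epsilon(\lambda):=\frac{\lambda-\epsilon}{\lambda-1}D(\lambda)^2, \qquad D(\lambda):=\cosh\frac{t\sqrt\lambda}{2}-\frac{1}{\sqrt\lambda}\sinh\frac{t\sqrt\lambda}{2}.
\end{equation*}
A direct computation gives
\begin{equation}\label{Fxi}
1+\xi_{2t}(a)=\frac{2ae^{ta/2}}{a+1}D(a^2), \qquad F_\epsilon(a^2)=\left(1-\frac{\epsilon}{a^2}\right)x(\xi_{2t}(a)).
\end{equation}
Define the univalent maps of $\D$
\begin{equation*}
\Lambda_\epsilon:=E_0\circ\psi_t^{-1}, \qquad K_{\kappa,t}:=\sqrt{\Lambda_\epsilon},
\end{equation*}
with the principal square root. Then $\Lambda_\epsilon(0)=1$, $\Lambda_\epsilon(\D^\pm)\subset\C^\pm$ and
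\begin{equation}\label{Func}
F_\epsilon(\Lambda_\epsilon(z))=x(z).
\end{equation}
By \eqref{Fxi}, $K_{\kappa,t}$ is the extension to $\D$ of the local inverse $\Phi_{\kappa,t}^{-1}$. In particular, $K_{0,t}$ inverts $\xi_{2t}$. It is the Herglotz transform of the distribution of $Y_{2t}$ (\cite{Biane}), denoted by $K_{2t}$ in \cite{Dem}. We drop the index $\epsilon$ when no confusion can arise.

The zeros of $D$ are the eigenvalues of the regular Sturm--Liouville problem $4\ddot y=\lambda y$ on $[0,t]$, with $2\dot y(0)+y(0)=0$ and $y(t)=0$. So they are real, simple and infinitely many. Let $\lambda_*$ be the largest one. Clearly $\lambda_*<1$. As $\tanh(ta/2)/a$ decreases from $t/2$ to $0$ on $[0,\infty)$,
\begin{equation}\label{Sign}
\lambda_*-a^2 \ \text{ has the sign of }\ \frac{\tanh(ta/2)}{a}-1, \qquad a\geq0.
\end{equation}
Let $1>\ell_1\geq\ell_2\geq\cdots$ be the zeros of $F$ with multiplicity, so that $\ell_1=\max(\epsilon,\lambda_*)$. Since $D$ is entire of order $1/2$, Hadamard's theorem gives
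\begin{equation}\label{Prod}
F(\lambda)=\frac{(1-\epsilon)e^{-t}}{\lambda-1}\prod_{j\geq1}\frac{\lambda-\ell_j}{1-\ell_j}, \qquad (\lambda-1)\frac{F'(\lambda)}{F(\lambda)}=-1+\sum_{j\geq1}\frac{\lambda-1}{\lambda-\ell_j}.
\end{equation}
The last expression has a positive derivative on the real line away from its poles. Hence $F$ has exactly one critical point $\lambda_+$ in $(1,\infty)$. It is the minimum point of $F$ there, and $F''(\lambda_+)>0$. If $\ell_2<\ell_1$, then $F$ is positive on $(\ell_2,\ell_1)$ and has there exactly one critical point $\lambda_-$, with $F''(\lambda_-)<0$. If $\ell_2=\ell_1$, we set $\lambda_-:=\ell_1$. Finally, the function
\begin{equation*}
\Theta_\epsilon(\lambda):=\sum_{j\geq1}\arg(\lambda-\ell_j)-\arg(\lambda-1), \qquad \lambda\in\C^+,
\end{equation*}
with all arguments taken in $(0,\pi)$, is a continuous argument of $F_\epsilon$. The following description is in the spirit of those in \cite{Biane} and \cite{Zhong}.

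\begin{lem}\label{Range}
The set $\Lambda_\epsilon(\D^+)$ equals $W_\epsilon:=\{\lambda\in\C^+:\Theta_\epsilon(\lambda)<0\}$. It is a Jordan domain, bounded by $[\lambda_-,\lambda_+]$ and by an arc $\mathscr{C}\subset\C^+$ on which $F'$ does not vanish.
\end{lem}
\begin{proof}
On a ray $\lambda=1+re^{i\phi}$, $0<\phi<\pi$, we have $\partial_r\Theta>0$, and $\Theta$ goes from $-\phi$ to $+\infty$. So $\Theta$ has a single zero $r(\phi)$ on the ray, which depends smoothly on $\phi$. These zeros form an arc $\mathscr{C}$ on which $F'\neq0$, and $W=\{r<r(\phi)\}$. In particular, $W$ is a connected component of $\{\lambda\in\C^+:F(\lambda)\in\C^-\}$.

By \eqref{Func}, $\Lambda(\D^+)$ is a connected open subset of the same set. It is also closed in it: if $\Lambda(z_n)\to\lambda$ and $F(\lambda)\in\C^-$, then $z_n$ converges in $\D^+$. Both $W$ and $\Lambda(\D^+)$ contain $1+ir$ for small $r>0$, so they coincide.

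It remains to find the ends of $\mathscr{C}$. We have
\begin{equation}\label{Bal}
\frac{\Theta(\lambda)}{\Im\lambda}=\sum_{j\geq2}\int_{-\infty}^{\ell_j}\frac{du}{|\lambda-u|^2}-\int_{\ell_1}^1\frac{du}{|\lambda-u|^2},
\end{equation}
and the two terms on the right are equal on $\mathscr{C}$. The first is at least $1/(|\lambda-1|+1-\ell_2)$, while the second is $O(|\lambda|^{-2})$ at infinity. Hence $\mathscr{C}$ is bounded.

Let $\ell$ be a real limit point of $\mathscr{C}$. If $\ell\leq\ell_2$ and $\ell<\ell_1$, the first term tends to infinity at $\ell$ by Fatou's lemma and the second remains bounded, which is impossible. If $\ell\in[\ell_1,1]$ and $\ell>\ell_2$, the opposite happens. So either $\ell=\ell_1=\ell_2$, or $\ell\in(\ell_2,\ell_1)\cup(1,\infty)$. In the latter case \eqref{Bal} tends to $F'(\ell)/F(\ell)$, which must vanish. Thus $\ell\in\{\lambda_-,\lambda_+\}$. As $\lambda_-<1<\lambda_+$, the arc tends to $\lambda_+$ when $\phi\to0$ and to $\lambda_-$ when $\phi\to\pi$.
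\end{proof}

By Carath\'eodory's theorem, $\Lambda$ extends to a homeomorphism between the closures of $\D^+$ and $W$. By symmetry, it is continuous on the closed disc. Following \eqref{Func} along $[-1,1]$, we see that $\Lambda(-1)=\ell_1$, and that $\Lambda(1)$ is the smallest solution of $F=1$ in $(1,\infty)$.

\begin{prop}\label{Mono}
If $t>0$ and $0\leq\kappa'<\kappa<1$, then $K_{\kappa,t}(\D)\subset K_{\kappa',t}(\D)$. In particular, $|\xi_{2t}|\leq1$ on the closure of $K_{\kappa,t}(\D)$, as suggested in \cite[Section 5]{DH1}.
\end{prop}
\begin{proof}
Put $\epsilon':=\kappa'^2$. On $\C^+$,
\begin{equation}\label{Diff}
\Theta_\epsilon(\lambda)-\Theta_{\epsilon'}(\lambda)=\arg(\lambda-\epsilon)-\arg(\lambda-\epsilon')\in(0,\pi).
\end{equation}
Hence $W_\epsilon\subset W_{\epsilon'}$, which settles the non-real points. The real points of $\Lambda_\epsilon(\D)$ form the interval $(\max(\epsilon,\lambda_*),\Lambda_\epsilon(1))$. Since $F_\epsilon<F_{\epsilon'}$ on $(1,\infty)$, we have $\Lambda_\epsilon(1)<\Lambda_{\epsilon'}(1)$, so these intervals are nested too. For the last assertion, take $\kappa'=0$ and use $\xi_{2t}(K_{0,t}(z))=z$.
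\end{proof}

\begin{remark}\label{Branch}
Let $\kappa>0$. There is $a>1$ with $\xi_{2t}(a)=1$, and then $F(a^2)=1-\epsilon/a^2$ by \eqref{Fxi}. Hence $F(\lambda_+)<1$ and $\Lambda(1)<\lambda_+$. It follows that $\zeta_t^+<1$ and that $X_t-1=(1-\psi_t)^2/(4\psi_t)$ has a simple zero at $\zeta_t^+$. So the flow has a branch point inside $\D$, and one cannot replace $\D_t$ by $\D$ in Theorem \ref{Ext}. The inversion theorem of \cite{Bel-Ber} concerns maps defined in the whole disc. For this reason, we do not use the boundary properties deduced from it in \cite{Ham1} and \cite{Ham2}.
\end{remark}

\subsection{From a circle to a quadrant}
Consider the quadrant $\mathscr{Q}:=\{\Re w>0,\ \Im w<0\}$. Its boundary is oriented from $+\infty$ to $0$, then from $0$ to $-i\infty$. If $z\in\D^+$ and $w\in\overline{\mathscr{Q}}$, then $\Im(1-w^2)\geq0$ and $\Im x(z)<0$. So $v:=(1-w^2)/x(z)$ is never a positive real number, and the functions
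\begin{equation*}
\rho(z,w):=(1+z)\sqrt{1-v}, \qquad y(z,w):=\alpha(v)=\frac{1+z-\rho}{1+z+\rho}, \qquad k(z,w):=K_{0,t}(y(z,w))
\end{equation*}
are analytic near every such point. Note that $\rho^2=(1-z)^2+4w^2z$, so $\rho$ is the function $R(z,w)$ of \cite{Dem}. The integrand below is the one in the last corollary of \cite[Section 4]{Dem}.

\begin{thrm}\label{Quad}
Let $\kappa\in(0,1)$, $t>0$ and $z\in\D^+$. The function $w\mapsto wk(z,w)-\kappa$ has exactly one zero in $\overline{\mathscr{Q}}$. This zero is simple, lies in $\mathscr{Q}$ and equals $\kappa/K_{\kappa,t}(z)$. Moreover,
\begin{equation}\label{QuadInt}
z\,\partial_zK_{\kappa,t}(z)=\frac{1-z}{2i\pi}\int_{\partial\mathscr{Q}}\frac{k\,(k^2-1)}{(tk^2+2-t)(wk-\kappa)}\,\frac{dw}{\rho(z,w)},
\end{equation}
and the integral converges absolutely. The formula for $z\in\D^-$ follows by conjugation.
\end{thrm}
\begin{proof}
We first locate the zeros. Suppose that $wk(z,w)=\kappa$ with $w\in\overline{\mathscr{Q}}$. Then $w\neq0$, and $w\neq1$ because $k(z,1)=1$. Put $a:=k(z,w)=\kappa/w$. Since $x(\xi_{2t}(a))=x(y)=1/v$, \eqref{Fxi} gives $F_\epsilon(a^2)=x(z)\in\C^-$. In particular $a^2$ is not real. As $a$ lies in the closed first quadrant and in $K_{0,t}(\D)$, we get $a^2\in W_0$, that is, $-\pi<\Theta_0(a^2)<0$. By \eqref{Diff}, $-\pi<\Theta_\epsilon(a^2)<\pi$. Since $F_\epsilon(a^2)\in\C^-$, this forces $a^2\in W_\epsilon$. Lemma \ref{Range} and \eqref{Func} then show that $a=K_{\kappa,t}(z)$.

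Conversely, let $a:=K_{\kappa,t}(z)$ and $w_0(z):=\kappa/a\in\mathscr{Q}$. By Proposition \ref{Mono}, $\xi_{2t}(a)\in\D$ and $K_{0,t}(\xi_{2t}(a))=a$. By \eqref{Fxi} and \eqref{Func}, $\xi_{2t}(a)=y(z,w_0)$. Hence $k(z,w_0)=a$, and $w_0$ is a zero.

Next, we compute the residue. The factor $tk^2+2-t=(k+1)^2e^{-tk}\xi_{2t}'(k)$ does not vanish, because $\xi_{2t}\circ K_{0,t}$ is the identity. Differentiating $\xi_{2t}(k)=y$ and using $z\partial_zy=(1-z)y/\rho$, we get
\begin{equation}\label{dk}
z\,\partial_zk=\frac{(1-z)(k^2-1)}{(tk^2+2-t)\rho}.
\end{equation}
So the right-hand side of \eqref{QuadInt} is $(2i\pi)^{-1}\int_{\partial\mathscr{Q}}G(w)\,dw$, where $G:=kz\partial_zk/(wk-\kappa)$. Now differentiate the identity $w_0(z)k(z,w_0(z))=\kappa$. As $w_0'/w_0=-K_{\kappa,t}'/K_{\kappa,t}$, we find that at $w=w_0$,
\begin{equation*}
zK_{\kappa,t}'(z)\,\partial_w(wk)=k\,z\,\partial_zk.
\end{equation*}
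The right-hand side is non-zero by \eqref{dk}, since $k=a$ is not real. Thus the zero is simple, and the residue of $G$ at $w_0$ is $zK_{\kappa,t}'(z)$.

By the residue theorem, it only remains to show that $G(w)=O(|w|^{-4/3})$ as $w\to\infty$ in $\overline{\mathscr{Q}}$. In this limit, $|\rho|$ is of order $|w|$ and $w^2(1+y)^2\to4x(z)$. Hence $k$ tends to $k_\infty:=K_{0,t}(-1)=\sqrt{\max(0,\lambda_*)}$, which by \eqref{Sign} is positive exactly when $t>2$.

If $t>2$, then $k_\infty$ is a simple zero of $1+\xi_{2t}$ by \eqref{Fxi}. So $tk_\infty^2+2-t\neq0$ and $G=O(|w|^{-2})$.

If $t<2$, then $1+y=1+\xi_{2t}(k)\sim(2-t)k$. So $(wk)^2$ tends to the non-real number $4x(z)/(2-t)^2$. Therefore $wk-\kappa$ stays away from $0$, and again $G=O(|w|^{-2})$.

If $t=2$, then $1+y\sim2k^3/3$. So $|k|$ is of order $|w|^{-1/3}$, and $G=O(|wk|^{-2})=O(|w|^{-4/3})$.
\end{proof}

\section{One projection: asymptotics of the Taylor coefficients}
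Let $\kappa\in(0,1)$ and write $K_{\kappa,t}(z)=1+\sum_{n\geq1}c_n(\kappa,t)z^n$. These are the coefficients computed in \cite[Corollary 3.2]{Dem}. For $\kappa=0$, their behavior changes at $t=2$ (\cite{Gro-Mat}). For $\kappa>0$, this transition splits into two, which occur at the times
\begin{equation*}
t_0:=2-\frac{4}{\kappa}\sin\left(\frac{\arcsin(\kappa^3)}{3}\right)\in(0,2), \qquad t_1:=\frac{1}{\kappa}\log\frac{1+\kappa}{1-\kappa}>2.
\end{equation*}
A similar splitting, at other times, was found in \cite{DH2} for a different deformation of $\xi_{2t}$.

\begin{lem}\label{Times}
The zero $\ell_1$ of $F$ is simple and equal to $\epsilon$ if $t<t_1$, triple and equal to $\epsilon$ if $t=t_1$, and double and larger than $\epsilon$ if $t>t_1$. The number $\lambda_-$ has the sign of $t-t_0$.
\end{lem}
\begin{proof}
By \eqref{Sign}, $\lambda_*-\epsilon$ has the sign of $t-t_1$, and $\lambda_*$ has the sign of $t-2$. This gives the first assertion, and shows that $\lambda_->0$ for $t\geq2$. If $t<2$, then $\ell_2<0<\ell_1$, so $\lambda_-$ has the sign of $F'(0)$. From $D(0)=1-t/2$ and $D'(0)=t^2(6-t)/48$, we get
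\begin{equation*}
\frac{F'(0)}{F(0)}=1-\frac1\epsilon+\frac{t^2(6-t)}{12(2-t)}=\frac{16+r^3}{12r}-\frac{1}{\kappa^2}, \qquad r:=2-t.
\end{equation*}
This is a decreasing function of $r\in(0,2)$. It vanishes at $r=(4/\kappa)\sin\phi$ as soon as $\sin3\phi=\kappa^3$. For the solution $\phi\in(0,\pi/6)$, we have $2\sin\phi<\sin3\phi$, so that $0<r<2\kappa^2<2$. This root is $2-t_0$.
\end{proof}

Define angles in $(0,\pi)$ and positive constants by
\begin{equation*}
\cos^2\frac{\theta_\pm}{2}=F(\lambda_\pm), \qquad \beta_\pm:=\sqrt{\frac{\sin\theta_\pm}{|F''(\lambda_\pm)|}}, \qquad C_\pm:=\frac{\beta_\pm}{2\sqrt{\pi|\lambda_\pm|}},
\end{equation*}
\begin{equation*}
\cos^2\frac{\theta_0}{2}=F(0)=\kappa^2\left(1-\frac t2\right)^2, \qquad C_0:=\sqrt{\frac{\sin\theta_0}{2\pi|F'(0)|}}.
\end{equation*}
The quantities with index $-$ are used only for $t<t_1$ (and $t\neq t_0$ in the case of $C_-$), and those with index $0$ only for $t<t_0$. The proof below shows that they are well defined and that $\theta_+<\theta_-<\theta_0$.

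\begin{thrm}\label{Asym}
Fix $\kappa\in(0,1)$ and $t>0$. The Taylor series of $K_{\kappa,t}$ has radius of convergence one, and as $n\to\infty$,
\begin{equation*}
c_n(\kappa,t)=\frac{C_+}{n^{3/2}}\cos\left(n\theta_++\frac\pi4\right)+r_n,
\end{equation*}
where
\begin{equation*}
r_n=\begin{cases}
-\dfrac{C_-\cos(n\theta_-+\pi/4)+C_0\cos(n\theta_0-\pi/4)}{n^{3/2}}+O(n^{-5/2}), & t<t_0,\\[3mm]
\dfrac{2\sqrt{\beta_-}}{\Gamma(-1/4)}\,\dfrac{\cos(n\theta_--\pi/8)}{n^{5/4}}+O(n^{-7/4}), & t=t_0,\\[3mm]
-\dfrac{C_-\cos(n\theta_--\pi/4)}{n^{3/2}}+O(n^{-5/2}), & t_0<t<t_1,\\[3mm]
\dfrac{1}{2\kappa\,\Gamma(-2/3)}\left(\dfrac{3}{2|F'''(\epsilon)|}\right)^{1/3}\dfrac{(-1)^n}{n^{5/3}}+O(n^{-7/3}), & t=t_1,\\[3mm]
O(n^{-5/2}), & t>t_1.
\end{cases}
\end{equation*}
\end{thrm}
\begin{proof}
Write $K:=K_{\kappa,t}$. By Lemma \ref{Range} and Remark \ref{Branch}, as $\theta$ goes from $0$ to $\pi$, the point $\Lambda(e^{i\theta})$ runs once through the non-degenerate segment $[\Lambda(1),\lambda_+]$, then through $\mathscr{C}$, then through $[\lambda_-,\ell_1]$. Along the way, $F(\Lambda(e^{i\theta}))=\cos^2(\theta/2)$. So it passes through $\lambda_+$ at $\theta_+$, through $\lambda_-$ at $\theta_-$ if $t<t_1$, and through $0$ at $\theta_0$ if $t<t_0$.

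By \eqref{Func} and the inverse function theorem, $K=\sqrt\Lambda$ extends analytically across every point of $\T$ at which $F'(\Lambda)\neq0$ and $\Lambda\neq0$. By Lemma \ref{Times}, the only remaining points are $e^{\pm i\theta_+}$, $e^{\pm i\theta_-}$ if $t<t_1$, $e^{\pm i\theta_0}$ if $t<t_0$, and $-1$ if $t\geq t_1$.

Near such a point $e^{i\theta}$, equation \eqref{Func} shows that $K$ is a convergent Puiseux series in $u:=1-ze^{-i\theta}$. Hence $K$ extends to a larger disc cut radially outwards at these points, and singularity analysis applies (\cite[Theorems VI.1 and VI.5]{Fla-Sed}). It states that the contributions of the singular points add up, that a term $Cu^\gamma$ (principal branch) contributes
\begin{equation}\label{Rule}
\frac{Ce^{-in\theta}}{\Gamma(-\gamma)}\,n^{-\gamma-1}+O(n^{-\gamma-2}),
\end{equation}
that non-negative integer powers contribute nothing, and that a remainder $O(|u|^\gamma)$ contributes $O(n^{-\gamma-1})$. Conjugate points give conjugate contributions. We now compute the leading terms. For $\theta\in(0,\pi)$, we use
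\begin{equation*}
x(z)=\cos^2\frac\theta2-\frac{i\sin\theta}{2}\,u+O(u^2).
\end{equation*}
Note also that $\arg u\to\pi/2$ when $z$ tends to $e^{i\theta}$ along $\T$ from smaller angles, and $\arg u\to-\pi/2$ from larger angles.

\emph{At $\theta_+$.} We have $(\Lambda-\lambda_+)^2\sim-i\beta_+^2u$, and $\Lambda<\lambda_+$ at smaller angles. So $K$ is a power series in $u^{1/2}$, with
\begin{equation*}
K=\sqrt{\lambda_+}-\frac{\beta_+e^{-i\pi/4}}{2\sqrt{\lambda_+}}\,u^{1/2}+O(u).
\end{equation*}
This is a branch point, so the radius of convergence is one. As $\Gamma(-1/2)=-2\sqrt\pi$, \eqref{Rule} gives the term in $C_+$ with an error $O(n^{-5/2})$.

\emph{At $\theta_-$, for $t<t_1$.} We have $(\Lambda-\lambda_-)^2\sim i\beta_-^2u$, and $\Lambda>\lambda_-$ at larger angles. So $\Lambda$ is a power series in $u^{1/2}$, with
\begin{equation*}
\Lambda=\lambda_-+\beta_-e^{i\pi/4}u^{1/2}+O(u).
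\end{equation*}
If $t\neq t_0$, then $K$ is also a power series in $u^{1/2}$, and the coefficient of $u^{1/2}$ is $\beta_-e^{i\pi/4}/(2\sqrt{\lambda_-})$. For $t<t_0$, one must read $\sqrt{\lambda_-}=i\sqrt{|\lambda_-|}$, because $\Lambda(\D^+)\subset\C^+$. This gives the two terms in $C_-$, with errors $O(n^{-5/2})$. If $t=t_0$, then $\lambda_-=0$ and $K=\sqrt{\beta_-}\,e^{i\pi/8}u^{1/4}+O(u^{3/4})$, which gives the second line.

\emph{At $\theta_0$, for $t<t_0$.} Here $F'(0)<0$, so $\Lambda$ is analytic and $\Lambda\sim iu\sin\theta_0/(2|F'(0)|)$. Hence $K=\sqrt\pi\,C_0e^{i\pi/4}u^{1/2}+O(u^{3/2})$, which gives the term in $C_0$.

\emph{At $-1$, for $t\geq t_1$.} Here $u=1+z$ and $x(z)=-u^2/(4(1-u))$. If $t>t_1$, then $F=-h^2$ near its double zero $\ell_1>0$, for a local coordinate $h$. Thus $h(\Lambda)=\pm u/(2\sqrt{1-u})$ with a fixed sign, and $K$ is analytic at $-1$. If $t=t_1$, then $F\sim-|F'''(\epsilon)|(\lambda-\epsilon)^3/6$ near $\epsilon$, and $\Lambda>\epsilon$ for $u>0$. So $\Lambda$ is a power series in $u^{2/3}(1-u)^{-1/3}$, and
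\begin{equation*}
K=\kappa+\frac{1}{2\kappa}\left(\frac{3}{2|F'''(\epsilon)|}\right)^{1/3}u^{2/3}+O(u^{4/3}).
\end{equation*}
This gives the fourth line and completes the proof.
\end{proof}

\section{Further developments}
Since $\Re H_t>0$, the conservation law \eqref{Cons} gives, for any pair of projections and any $z\in\D$,
\begin{equation*}
H_t(z)=\sqrt{E_0(\psi_t^{-1}(z))-\frac{4p^2z}{(1+z)^2}+\frac{4q^2z}{(1-z)^2}},
\end{equation*}
with the principal square root. Together with \eqref{Global}, this solves \eqref{PDE} in the whole disc by a single quadrature.

Two questions are not settled here. First, for $n\geq2$, Theorem \ref{Inv} places the supremum of $n|d_n(t)|$ over all pairs and all times between $2/e$ and $1+2/\pi$, and we do not know its value. Second, Theorem \ref{Asym} is proved for fixed $\kappa$ and $t$. Singular points of $K_{\kappa,t}$ merge when $t$ increases to $t_0$ or to $t_1$, and when $\kappa\to0$. Asymptotics that are uniform in these limits would require a separate analysis.

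\end{document}
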